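\documentclass[envcountsect,envcountsame,orivec]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\wprev}{\mbox{\textcircled{\scriptsize\textit{w}}}}
\newcommand{\sofar}{{\boxminus}}
\newcommand{\once}{{\blacklozenge}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\Si}{\,\mathcal{S}\,}
\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\LTLp}{\mathsf{LTL}^{\mathsf{P}}}
\newcommand{\LTLe}{\mathsf{LTL}^{+}}
\newcommand{\Lp}{\mathsf{L}^{\mathsf{P}}}
\newcommand{\Lf}{\mathsf{L}^{\mathsf{F}}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Live}{\mathsf{Live}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NSPACE}{\mathsf{NSPACE}}
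\newcommand{\NPpoly}{\mathsf{NP}/\mathrm{poly}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Past Operators and the Size of Temporal Justifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a temporal justification logic with internalization, every valid formula of
linear temporal logic is justified by some term. We ask how large this term must
be, and whether past operators make it smaller. We work in Ghari's systems, where
every propositional tautology is an axiom, with an axiomatically appropriate
constant specification. With past operators, every valid temporal formula with
$n$ subformulas has a derivation with $O(n^2)$ lines and a justification of size
$O(n^2)$. Without them, the valid temporal formulas have justifications of
polynomial size if and only if $\PSPACE\subseteq\NPpoly$. So, unless the
polynomial hierarchy collapses, the past gives a superpolynomial saving on
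formulas that speak only about the future. Lowering the exponent $2$ in the bound
on lines would give a non-uniform improvement of Savitch's theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A justification logic has formulas $[t]_i\phi$, in which the term $t$ records the
reasoning by which agent $i$ comes to know $\phi$. A basic property of these
logics, going back to Artemov's Logic of Proofs \cite{Art01}, is
\emph{internalization}: every theorem is provably justified by some term. The
size of the term measures the agent's effort. This reading underlies the analysis
of logical omniscience by Artemov and Kuznets \cite{AK14}.

Combinations of justification logic with the future operators of linear temporal
logic were introduced by Bucheli \cite{Buc15} and by Bucheli, Ghari and Studer
\cite{BGS17}. Ghari \cite{Gha18} added past operators and proved internalization
for the resulting systems under suitable connecting principles. A valid formula
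about the future can therefore be justified in two settings, one in which the
agent may refer to the past on the way and one in which she may not. The usual
completeness proofs treat exponentially many maximal consistent sets one by one,
and give no subexponential bound on the term in either setting.

We ask how large the terms have to be, and whether the past helps. Throughout,
the formulas to be justified are purely temporal, every tautology is an axiom as
in \cite{BGS17,Gha18}, and the constant specification is axiomatically
appropriate. Two temporal axioms need a small correction (Remark~\ref{rem:U1}).
We prove the following.
\begin{enumerate}
\item With past operators, every valid formula with $n$ subformulas has a
derivation with $O(n^2)$ lines, and a justification of size $O(n^2)$ and depth
$O(\log n)$. For the total constant specification, one such term justifies all of
these formulas (Theorem~\ref{thm:upper}).
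\item Without past operators, justifications of polynomial size exist for all
valid formulas if and only if $\PSPACE\subseteq\NPpoly$
(Theorem~\ref{thm:future}). If some language in $\NSPACE(n)$ needs
nondeterministic circuits of size $2^{\Omega(n)}$, the gap between the two
settings is $O(n^2)$ against $2^{\Omega(n)}$ (Corollary~\ref{cor:gap}).
\item A bound of $O(n^{2-\varepsilon})$ lines in item 1 would give a non-uniform
improvement of Savitch's theorem (Corollary~\ref{cor:savitch}).
\end{enumerate}
The bounds count lines of derivations and symbols of terms. The intermediate
formulas, which a term does not record, may be exponentially long.

The source of the difference is this. A derivation has to move certain large
Boolean formulas through the operator $\nx$. By means of $\nx$, tomorrow can pass
a certificate to today, and this handles functions with small nondeterministic
circuits. By means of the previous operator, today can answer. The two moments
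can then play a game with many rounds, and this handles all of $\PSPACE$.

The closest earlier work is in the proof complexity of modal logic. Hrube\v{s}
\cite{Hru07} proved exponential lower bounds on the number of lines for
$\mathsf{K}$, $\mathsf{S4}$ and other logics. He counts modal axioms, so his
bounds survive when all tautologies are axioms. Item 1 shows that there is no such
bound for linear time with past. Our lower bounds, like his, are a form of
feasible interpolation \cite{Kra97}. Je\v{r}\'abek \cite{Jer09} showed that
extended Frege systems simulate the substitution rule in extensions of
$\mathsf{KB}$, where the modality is its own converse, and related substitution
to bimodal expansions of a logic. In \cite{Jer23} he obtained conditional
speed-ups by substitution for transitive logics of bounded branching. Our
Lemma~\ref{lem:qbf} lets a formula select the one of two instances that fails.
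This device is familiar from simulations of substitution \cite{KP89,Jer09}. Past
operators are also known to make \emph{formulas} exponentially more succinct
\cite{LMS02}. That is a different phenomenon, since in item 2 the formula is the
same in both settings. We know of no earlier polynomial bound on the number of
lines for linear temporal logic.

\section{Language}
\label{sec:language}

\emph{Temporal formulas} are given by
\[
\phi ::= P \mid \bot \mid \phi\to\phi \mid \nx\phi \mid \wprev\phi \mid
\phi\U\phi \mid \phi\Si\phi ,
\]
where $P$ is an atomic proposition. A \emph{future formula} is a temporal formula
without $\wprev$ and $\Si$. The other Boolean connectives are abbreviations, and
so are
\[
\Diamond\phi := \top\U\phi,\qquad \Box\phi := \neg\Diamond\neg\phi,\qquad
\once\phi := \top\Si\phi,\qquad \sofar\phi := \neg\once\neg\phi .
\]
The \emph{size} of $\phi$ is the number of elements of its set $\Sub(\phi)$ of
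subformulas.

A \emph{letter} is a set of atomic propositions. Temporal formulas are evaluated
at the positions $j\in\mathbb{N}$ of an infinite word. The clauses for atoms and
Boolean connectives are the obvious ones, and
\begin{itemize}
\item $\nx\phi$ holds at $j$ iff $\phi$ holds at $j+1$;
\item $\wprev\phi$ holds at $j$ iff $j=0$ or $\phi$ holds at $j-1$;
\item $\phi\U\psi$ holds at $j$ iff $\psi$ holds at some $m\ge j$ and $\phi$
holds on $[j,m)$;
\item $\phi\Si\psi$ holds at $j$ iff $\psi$ holds at some $m\le j$ and $\phi$
holds on $(m,j]$.
\end{itemize}
A formula is \emph{valid} if it holds at every position of every word.

\emph{Justification terms} are built from constants and variables by the binary
operators $\cdot$ and $+$, the unary operator $!$, and the unary operators that
occur in the connecting principles below. The \emph{size} $|t|$ of a term is the
number of nodes of its syntax tree, and its \emph{depth} is the height of that
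tree. The language of temporal justification logic has in addition the formulas
$[t]_i\phi$, where $i$ ranges over a finite set of agents.

A \emph{circuit} has Boolean gates with at most two inputs each. Its size is the
number of its inputs and gates. A \emph{quantified circuit} for a Boolean
function $f$ is a representation
\[
f(a)=Q_1z_1\ldots Q_kz_k\,C(a,z_1,\ldots,z_k),
\]
where $Q_j\in\{\exists,\forall\}$, the $z_j$ range over $\{0,1\}$, and $C$ is a
circuit. Its size is that of $C$. It is \emph{nondeterministic} if every $Q_j$ is
$\exists$. The class $\NPpoly$ consists of the languages with nondeterministic
circuits of polynomial size.

\section{Axioms}
\label{sec:axioms}

\subsection*{Temporal Logic}

The axioms of $\LTLp$ are all instances of propositional tautologies and of the
following schemes:
\begin{align*}
&\nx(p\to q)\to(\nx p\to\nx q) &&\wprev(p\to q)\to(\wprev p\to\wprev q)\\
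&\Box(p\to q)\to(\Box p\to\Box q) &&\sofar(p\to q)\to(\sofar p\to\sofar q)\\
&\nx\neg p\leftrightarrow\neg\nx p &&\neg\wprev\neg p\to\wprev p\\
&\Box(p\to\nx p)\to(p\to\Box p) &&\sofar(p\to\wprev p)\to(p\to\sofar p)\\
&p\U q\to\neg\Box\neg q && p\Si q\to\neg\sofar\neg q\\
&p\U q\leftrightarrow q\lor(p\land\nx(p\U q))
  && p\Si q\leftrightarrow q\lor(p\land\neg\wprev\neg(p\Si q))\\
& &&\once\wprev\bot,\quad p\to\nx\neg\wprev\neg p,\quad p\to\wprev\nx p .
\end{align*}
The rules are modus ponens and necessitation for $\nx$, $\Box$, $\wprev$ and
$\sofar$. The system $\LTL$ is the restriction to future formulas. It has the
tautologies, the left column, modus ponens, and necessitation for $\nx$ and
$\Box$. A derivation is a sequence of \emph{lines}, and a line may be used as a
premise any number of times.

\begin{theorem}[\cite{GPSS80,Gol87,LP00}]\label{thm:complete}
A temporal formula is derivable in $\LTLp$ iff it is valid. A future formula is
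derivable in $\LTL$ iff it is valid.
\end{theorem}

Our results depend only on this theorem and on the finiteness of the list of
schemes. They hold for any other finite list that is sound and complete with the
same rules.

\begin{remark}\label{rem:U1}
In \cite{Gha18} the two schemes in the fifth row have the conclusions $\Diamond q$
and $\once q$. We read the diamonds there as duals of the boxes, as in
\cite{Gol87}. With the literal conclusion $\top\U q$, the formula
$\Diamond P\to\neg\Box\neg P$ is not derivable: all axioms and rules stay sound if
$\phi\U\psi$ is read as weak until whenever $\psi$ is not a negation.
\end{remark}

We write $\LTLe$ for $\LTL$ with the further rule ``from $\nx\phi$ infer
$\phi$''. This rule preserves validity of future formulas, because a letter can be
put in front of any word.

\subsection*{Justification Logic}

The logics $\mathsf{LPLTL}$ of \cite{BGS17} and $\mathsf{LPLTL}^{\mathsf{P}}$ of
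\cite{Gha18} extend $\LTL$ and $\LTLp$, respectively, by the axioms
\begin{gather*}
[t]_i(\phi\to\psi)\to([s]_i\phi\to[t\cdot s]_i\psi),\qquad [t]_i\phi\to\phi,\\
[t]_i\phi\to[t+s]_i\phi,\qquad [s]_i\phi\to[t+s]_i\phi,\qquad
[t]_i\phi\to[!t]_i[t]_i\phi .
\end{gather*}
They also prove all members of a \emph{constant specification} $\CS$. This is a
set of formulas $[c_m]_{i_m}\ldots[c_1]_{i_1}\phi$, with $m\ge1$, constants $c_j$
and an axiom $\phi$, that is closed under deleting the first operator when $m>1$.
It is \emph{axiomatically appropriate} if it has such a member for every axiom and
every nonempty sequence of agents, and \emph{total} if it contains all such
formulas.

The five future connecting principles of \cite{Buc15} are
\begin{align*}
&\Box[t]_i\phi\to[{\Uparrow}t]_i\Box\phi &&(\textsf{generalize})\\
&[t]_i\Box\phi\to[{\downarrow}t]_i\nx\phi &&(\nx\textsf{-access})\\
&[t]_i\Box\phi\to\Box[{\Downarrow}t]_i\phi &&(\Box\textsf{-access})\\
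&[t]_i\nx\phi\to\nx[{\Rrightarrow}t]_i\phi &&(\nx\textsf{-right})\\
&\nx[t]_i\phi\to[{\Lleftarrow}t]_i\nx\phi &&(\nx\textsf{-left}).
\end{align*}
Of the six past principles of \cite{Gha18} we need two:
\begin{align*}
&\sofar[t]_i\phi\to[{\Uparrow_P}t]_i\sofar\phi &&(\sofar\textsf{-generalize})\\
&[t]_i\sofar\phi\to[{\downarrow_P}t]_i\wprev\phi &&(\wprev\textsf{-access}).
\end{align*}
The other four become tautologies when all operators $[t]_i$ are deleted.

\begin{definition}\label{def:logics}
We fix an agent $i$ and two logics, each with an axiomatically appropriate
constant specification.
\begin{itemize}
\item $\Lf$ is $\mathsf{LPLTL}$ with any set of future principles that contains
$(\textsf{generalize})$ and $(\nx\textsf{-access})$.
\item $\Lp$ is $\mathsf{LPLTL}^{\mathsf{P}}$ with any set of the eleven principles
that contains these two, $(\sofar\textsf{-generalize})$ and
$(\wprev\textsf{-access})$.
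\end{itemize}
A \emph{justification} of $\phi$ in one of these logics is a term $t$ such that
the logic proves $[t]_i\phi$.
\end{definition}

The required principles are those of the internalization theorems in
\cite{Buc15,Gha18}.

\section{Derivations and terms}
\label{sec:terms}

Let $f$ be a Boolean function of $k$ arguments and
$\vec\alpha=(\alpha_1,\ldots,\alpha_k)$ a tuple of formulas. We write
$f(\vec\alpha)$ for the full disjunctive normal form of $f$ with $\vec\alpha$
substituted for its variables, and $\nx\vec\alpha$ for
$(\nx\alpha_1,\ldots,\nx\alpha_k)$. A relation between Boolean functions that
holds for all arguments thus becomes a tautology when formulas are substituted.

We say that a formula \emph{costs} $m$ if it can be obtained by appending at most
$m$ lines to the derivation under construction.

\begin{lemma}\label{lem:basic}
The following hold in $\LTLp$ and, for future formulas, in $\LTL$.
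\begin{enumerate}
\item A tautological consequence of $m$ earlier lines costs $m+1$.
\item An instance of a fixed valid scheme costs $O(1)$.
\item If $g$ has at most four arguments and $g(\vec\alpha)$ is a tautology, then
$g(\nx\vec\alpha)$ costs $O(1)$.
\item If $\alpha\to\nx\alpha$, $\alpha\to\neg\beta$ and $\Diamond\beta$ are
earlier lines, then $\neg\alpha$ costs $O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, use one tautology and apply modus ponens $m$ times. For item 2,
substitute into a derivation of the scheme, which exists by
Theorem~\ref{thm:complete}. For item 3, use necessitation and one of the finitely
many schemes $\nx g(\vec p)\to g(\nx\vec p)$. For item 4, use necessitation and
the scheme $\Box(p\to\nx p)\land\Box(p\to\neg q)\land\Diamond q\to\neg p$. \qed
\end{proof}

Items 1 and 2 will be used without mention. Item 2 is applied to only finitely
many schemes in this paper, so the constants are absolute.

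Internalizing a derivation line by line copies a term each time a line is reused.
The next lemma avoids this blow-up.

\begin{lemma}\label{lem:toterms}
If $\phi$ has an $\LTLp$-derivation with at most $m$ lines, where $m\ge2$, then it
has a justification in $\Lp$ of size $O(m)$ and depth $O(\log m)$. If $\CS$ is
total, the term can be chosen to depend only on $m$. The same holds for $\LTL$ and
$\Lf$.
\end{lemma}
\begin{proof}
Let $A\theta$ stand for $\sofar\Box\theta$ in the case of $\LTLp$, and for
$\Box\theta$ in the case of $\LTL$. Repeating lines if necessary, let the
derivation be $\theta_1,\ldots,\theta_m=\phi$. Put $\eta_0:=A\phi\to\phi$, and
\[
\eta_j:=\begin{cases}
A\theta_j & \text{if $\theta_j$ is an axiom,}\\
A\theta_h\land A(\theta_h\to\theta_j)\to A\theta_j
  & \text{if $\theta_j$ is inferred from $\theta_h$ and $\theta_h\to\theta_j$,}\\
A\theta_h\to A\theta_j & \text{if $\theta_j$ is inferred from $\theta_h$ by necessitation.}
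\end{cases}
\]
Then $\phi$ is a tautological consequence of $\eta_0,\ldots,\eta_m$. Each $\eta_j$
is a necessitated axiom or an instance of one of six valid schemes. So it has a
derivation of its own with $O(1)$ lines.

We internalize these short derivations as in \cite{Buc15,Gha18}. Axioms are
justified by constants, and modus ponens by the operator $\cdot$. If $s$ justifies
$\theta$, then necessitation and the connecting principles show that
${\Uparrow}s$, ${\downarrow}{\Uparrow}s$, ${\Uparrow_P}s$ and
${\downarrow_P}{\Uparrow_P}s$ justify $\Box\theta$, $\nx\theta$, $\sofar\theta$
and $\wprev\theta$. Hence each $\eta_j$ has a variable-free justification of size
at most an absolute constant $K$.

If $s$ and $s'$ justify $\alpha$ and $\alpha'$, then $(c\cdot s)\cdot s'$
justifies $\alpha\land\alpha'$ for a suitable constant $c$. Conjoin the $\eta_j$
in this way along a balanced binary tree. Then apply a constant for the tautology
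saying that the conjunction implies $\phi$. The resulting term has size $O(m)$ and
depth $O(\log m)$.

If $\CS$ is total, one constant $c$ can be used everywhere. There are finitely
many terms of size at most $K$ built from $c$. Their sum justifies every $\eta_j$,
and we use it at all leaves of the tree. \qed
\end{proof}

For the converse we use a least evidence function in the style of Mkrtychev
\cite{Mkr97}.

\begin{lemma}\label{lem:fromterms}
If a future formula $\phi$ has a justification $t$ in $\Lf$, then it has an
$\LTLe$-derivation with $O(|t|)$ lines.
\end{lemma}
\begin{proof}
For every agent $h$ define sets of formulas by recursion on terms. Put
$\E_h(c)=\{\alpha\mid[c]_h\alpha\in\CS\}$ for constants, $\E_h(x)=\emptyset$ for
variables,
\[
\E_h(s\cdot s')=\{\beta\mid\alpha\to\beta\in\E_h(s)\text{ for some }\alpha\in\E_h(s')\},
\qquad \E_h(s+s')=\E_h(s)\cup\E_h(s'),
\]
and
\begin{align*}
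\E_h(!s)&=\{[s]_h\alpha\mid\alpha\in\E_h(s)\}, &
\E_h({\Uparrow}s)&=\{\Box\alpha\mid\alpha\in\E_h(s)\},\\
\E_h({\downarrow}s)&=\{\nx\alpha\mid\Box\alpha\in\E_h(s)\}, &
\E_h({\Downarrow}s)&=\{\alpha\mid\Box\alpha\in\E_h(s)\},\\
\E_h({\Lleftarrow}s)&=\{\nx\alpha\mid\alpha\in\E_h(s)\}, &
\E_h({\Rrightarrow}s)&=\{\alpha\mid\nx\alpha\in\E_h(s)\}.
\end{align*}
Take any word, and let $[s]_h\alpha$ hold at a position iff $\alpha$ holds there
and $\alpha\in\E_h(s)$. Each axiom of $\Lf$ then holds at all positions, by the
clause for its operator. So does each member of $\CS$, by induction on the length
of its prefix. The rules preserve truth at all positions. Hence $[t]_i\phi$ holds,
and so $\phi\in\E_i(t)$.

Let $\alpha^\circ$ be $\alpha$ with all justification operators deleted. We show
by induction on $s$ that $\alpha\in\E_i(s)$ implies that $\alpha^\circ$ has an
$\LTLe$-derivation with at most $K|s|$ lines, for a constant $K$. If $s$ is a
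constant, then $\alpha^\circ$ is an axiom of $\LTL$ or an instance of
$\Box p\to\nx p$. For $\cdot$, concatenate the two derivations and apply modus
ponens. The operators $+$ and $!$ need no new line. For $\Uparrow$ and
$\Lleftarrow$ apply necessitation. For $\downarrow$ and $\Downarrow$ use the
schemes $\Box p\to\nx p$ and $\Box p\to p$. For $\Rrightarrow$ use the extra rule
of $\LTLe$. Since $\phi^\circ=\phi$, the lemma follows. \qed
\end{proof}

\section{Moving Boolean functions through next}
\label{sec:com}

\begin{definition}
For a Boolean function $f$ and a tuple $\vec\alpha$ of formulas of matching
length, put
\[
\Com(f,\vec\alpha)\;:=\;\nx f(\vec\alpha)\leftrightarrow f(\nx\vec\alpha).
\]
\end{definition}

These formulas are valid. We bound their cost in terms of the complexity of $f$.

\begin{lemma}\label{lem:circuit}
If $f$ has a circuit of size $s$, then $\Com(f,\vec\alpha)$ costs $O(s)$ in
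$\LTLp$, and also in $\LTL$ if $\vec\alpha$ consists of future formulas.
\end{lemma}
\begin{proof}
Identify each node of the circuit with the function of the inputs that it
computes. If $h$ is the $j$th input, then $h(\vec\alpha)\leftrightarrow\alpha_j$
is a tautology. If $h$ applies a gate $g$ to $h_1$ and $h_2$, then
$h(\vec\alpha)\leftrightarrow g(h_1(\vec\alpha),h_2(\vec\alpha))$ is a tautology,
and likewise for gates with fewer inputs. By item 3 of Lemma~\ref{lem:basic} we
obtain
\[
\nx h(\vec\alpha)\leftrightarrow\nx\alpha_j,\quad\text{respectively}\quad
\nx h(\vec\alpha)\leftrightarrow g(\nx h_1(\vec\alpha),\nx h_2(\vec\alpha)),
\]
at cost $O(1)$ per node. A Boolean valuation that satisfies these $s$ formulas
gives $\nx h(\vec\alpha)$ the value of $h(\nx\vec\alpha)$ for every node $h$. So
$\Com(f,\vec\alpha)$ is a tautological consequence of them. \qed
\end{proof}

\begin{lemma}\label{lem:np}
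If $f$ and its negation $\bar f$ have nondeterministic circuits of size at most
$s$, and $\vec\alpha$ consists of future formulas, then $\Com(f,\vec\alpha)$ costs
$O(s)$ in $\LTL$.
\end{lemma}
\begin{proof}
Let $f(a)=\exists z\,C(a,z)$. Choose a tuple $\omega$ of Boolean functions with
$f(a)=C(a,\omega(a))$ for all $a$, and put
$\vec\beta:=(\vec\alpha,\omega(\vec\alpha))$. Since
$f(\vec\alpha)\to C(\vec\beta)$ is a tautology,
$\nx f(\vec\alpha)\to\nx C(\vec\beta)$ costs $O(1)$. The formula
$C(\nx\vec\beta)\to f(\nx\vec\alpha)$ is a tautology too. Together with
$\Com(C,\vec\beta)$, which costs $O(s)$ by Lemma~\ref{lem:circuit}, this gives
\[
\nx f(\vec\alpha)\to f(\nx\vec\alpha).
\]
In the same way we get $\nx\bar f(\vec\alpha)\to\bar f(\nx\vec\alpha)$. Item 3 of
Lemma~\ref{lem:basic} gives $\nx f(\vec\alpha)\lor\nx\bar f(\vec\alpha)$. These
three formulas imply $\Com(f,\vec\alpha)$ tautologically. \qed
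\end{proof}

The next lemma is where the past shortens derivations. Each quantifier costs a
constant number of lines.

\begin{lemma}\label{lem:qbf}
If $f$ has a quantified circuit of size $s$, then $\Com(f,\vec\alpha)$ costs
$O(s)$ in $\LTLp$.
\end{lemma}
\begin{proof}
Suppose that $f(a)=Qz\,g(a,z)$. We find a formula $\zeta$ such that
$\Com(f,\vec\alpha)$ costs $O(1)$ once the single formula
$\Com(g,(\vec\alpha,\zeta))$ has been derived. Repeating this at most $s$ times
removes all quantifiers, and Lemma~\ref{lem:circuit} finishes the proof.

Put $g_b(a):=g(a,b)$ for $b\in\{0,1\}$. Let $*$ be $\lor$ if $Q$ is $\exists$, and
$\land$ otherwise. Define
\[
\gamma:=\Com(g_0,\vec\alpha),\qquad \zeta:=\wprev\gamma .
\]
The valid scheme $\nx\wprev p\leftrightarrow p$ gives the first of the following
formulas, and item 3 of Lemma~\ref{lem:basic} gives the other two, all at cost
$O(1)$:
\begin{align}
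\nx\zeta&\leftrightarrow\gamma, \label{eq:q1}\\
\nx g(\vec\alpha,\zeta)&\leftrightarrow
(\nx\zeta\land\nx g_1(\vec\alpha))\lor(\neg\nx\zeta\land\nx g_0(\vec\alpha)),
\label{eq:q2}\\
\nx f(\vec\alpha)&\leftrightarrow\nx g_0(\vec\alpha)*\nx g_1(\vec\alpha).
\label{eq:q3}
\end{align}
The formula $\Com(g,(\vec\alpha,\zeta))$ is
\begin{equation}
\nx g(\vec\alpha,\zeta)\leftrightarrow g(\nx\vec\alpha,\nx\zeta). \label{eq:q4}
\end{equation}
Consider a Boolean valuation that satisfies \eqref{eq:q1}--\eqref{eq:q4}, and let
$b$ be its value on $\nx\zeta$. By \eqref{eq:q2} and \eqref{eq:q4} it satisfies
$\Com(g_b,\vec\alpha)$. If $b=0$, it therefore satisfies $\gamma$, contrary to
\eqref{eq:q1}. So $b=1$. Then it satisfies $\Com(g_1,\vec\alpha)$, and by
\eqref{eq:q1} also $\Com(g_0,\vec\alpha)$. By \eqref{eq:q3} it satisfies
$\Com(f,\vec\alpha)$. Thus $\Com(f,\vec\alpha)$ is a tautological consequence of
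these four lines. \qed
\end{proof}

\section{Short justifications with past operators}
\label{sec:upper}

We now reduce the derivation of an arbitrary valid formula to four formulas
$\Com(f,\vec\alpha)$. The reduction itself introduces no past operators, so it
will also serve in Section~\ref{sec:future}.

Fix a valid temporal formula $\phi$ of size $n$. We begin with its standard
tableau (cf.\ \cite{LP00}). A \emph{state} is a vector
$a\in\{0,1\}^{\Sub(\phi)}$. Let $T(a,b)$ say that the following equations hold for
all subformulas of $\phi$ of the forms shown:
\begin{align*}
a_\bot&=0, & a_{\alpha\to\beta}&=(a_\alpha\to a_\beta),\\
a_{\nx\alpha}&=b_\alpha, &
a_{\alpha\U\beta}&=a_\beta\lor(a_\alpha\land b_{\alpha\U\beta}),\\
b_{\wprev\alpha}&=a_\alpha, &
b_{\alpha\Si\beta}&=b_\beta\lor(b_\alpha\land a_{\alpha\Si\beta}).
\end{align*}
Let $I(a)$ say that $a_{\wprev\alpha}=1$ and $a_{\alpha\Si\beta}=a_\beta$ for all
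subformulas of these two forms. Let $F_1,\ldots,F_k$, where $1\le k\le n$, consist
of the constant function $1$ and the functions $a_{\alpha\U\beta}\to a_\beta$ for
$\alpha\U\beta\in\Sub(\phi)$.

Write $\Path(a,b)$ if there is a $T$-path from $a$ to $b$, possibly of length $0$,
and $\Path^+(a,b)$ if there is one of positive length. For states $a,c$ and
$d\in\{0,1\}^k$ define
\begin{align*}
H_l(c)&:=\neg\exists b\,\big(\Path(c,b)\land F_l(b)\land\Path^+(b,c)\big),\\
J(a,c,d)&:=\forall b\,\Big(\Path(a,b)\land\Path^+(b,c)\to
\textstyle\bigwedge_l(d_l\to\neg F_l(b))\Big),\\
\Live(a)&:=\exists c\,\big(\Path(a,c)\land\textstyle\bigwedge_l\neg H_l(c)\big),\\
\Reach(a)&:=\exists c\,\big(I(c)\land\Path(c,a)\big).
\end{align*}
Directly from the definitions,
\begin{equation}\label{eq:JH}
J(c,c,d)\quad\text{iff}\quad\textstyle\bigwedge_l(d_l\to H_l(c)).
\end{equation}

\begin{lemma}\label{lem:tableau}
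If $\Reach(a)$ and $\Live(a)$, then $a_\phi=1$.
\end{lemma}
\begin{proof}
Go from a state satisfying $I$ to $a$, and on to a state $c$ at which every $H_l$
fails. For each $l$ there is a cycle of positive length through $c$ that meets
$F_l$. Run through these cycles in turn forever. This gives a $T$-path
$a^0,a^1,\ldots$ that contains $a$, has $I(a^0)$, and meets every $F_l$ infinitely
often.

Consider the word in which $P$ holds at $j$ iff $a^j_P=1$. We claim that each
$\alpha\in\Sub(\phi)$ holds at $j$ iff $a^j_\alpha=1$, and argue by induction on
$\alpha$. The Boolean cases and those of $\nx$ and $\wprev$ are immediate, and the
case of $\Si$ follows by induction on $j$. If $\alpha\U\beta$ holds at $j$, then
$a^j_{\alpha\U\beta}=1$ by backward induction from the witness. Conversely, let
$a^j_{\alpha\U\beta}=1$. As long as the $\beta$-component is $0$, the
$\alpha$-component is $1$ and the $\alpha\U\beta$-component is $1$ again in the
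next state. This cannot go on forever, because the corresponding $F_l$ is met. So
$\alpha\U\beta$ holds at $j$. The claim and the validity of $\phi$ give
$a_\phi=1$. \qed
\end{proof}

\begin{lemma}\label{lem:sizes}
The functions $\Path$, $J$, $\Live$ and $\Reach$, and their negations, have
quantified circuits of size $O(n^2)$.
\end{lemma}
\begin{proof}
The functions $T$, $I$ and $\bigwedge_l(d_l\to\neg F_l(b))$ have circuits of size
$O(n)$. Following Savitch \cite{Sav70} and Stockmeyer and Meyer \cite{SM73}, put
$\Path_0(a,b):=(a=b)\lor T(a,b)$ and
\[
\Path_{j+1}(a,b):=\exists c\,\forall a'\,\forall b'\,
\big((a',b')\in\{(a,c),(c,b)\}\to\Path_j(a',b')\big).
\]
Then $\Path_j$ expresses the existence of a path of length at most $2^j$, so
$\Path=\Path_n$. Each level adds $O(n)$ to the size. Next,
$\Path^+(a,b)$ is $\exists a'\,(T(a,a')\land\Path(a',b))$. By \eqref{eq:JH},
$\bigwedge_l\neg H_l(c)$ is equivalent to $\forall d\,(J(c,c,d)\to d=0)$. So each
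of the functions is defined by a bounded number of copies of $\Path$ and $O(n)$
further quantifiers and gates. It remains to move the quantifiers to the front.
\qed
\end{proof}

To handle eventualities we name a state that is visited infinitely often. The
reduction of liveness to safety in \cite{BAS02} guesses such a state. A derivation
cannot guess, so we define it bit by bit.

\begin{lemma}\label{lem:recurrent}
For any temporal formulas $\alpha_1,\ldots,\alpha_r$ there are formulas
$\zeta_1,\ldots,\zeta_r$ and $\epsilon$ such that $\epsilon$ tautologically
implies each $\alpha_j\leftrightarrow\zeta_j$, and such that $\Diamond\epsilon$
and all $\nx\zeta_j\leftrightarrow\zeta_j$ together cost $O(r)$. If the $\alpha_j$
are future formulas, all this takes place in $\LTL$.
\end{lemma}
\begin{proof}
Put $\epsilon_0:=\top$,
\[
\zeta_j:=\Box\Diamond(\epsilon_{j-1}\land\alpha_j),\qquad
\epsilon_j:=\epsilon_{j-1}\land(\alpha_j\leftrightarrow\zeta_j),
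\]
and $\epsilon:=\epsilon_r$. The formula $\nx\zeta_j\leftrightarrow\zeta_j$ is an
instance of the valid scheme $\nx\Box\Diamond p\leftrightarrow\Box\Diamond p$. The
scheme
\[
\Box\Diamond p\to\Diamond\big(p\land(q\leftrightarrow\Box\Diamond(p\land q))\big)
\]
is valid as well. Indeed, let $p$ hold infinitely often. If $p\land q$ holds
infinitely often, any later position with $p\land q$ is a witness. Otherwise
$p\land\neg q$ holds infinitely often, and any later position with
$p\land\neg q$ is a witness. With necessitation, this scheme leads from
$\Diamond\epsilon_{j-1}$ to $\Diamond\epsilon_j$ at cost $O(1)$. \qed
\end{proof}

\begin{lemma}\label{lem:reduction}
There are four Boolean functions $G_1,\ldots,G_4$ of at most $3n$ arguments, with
quantified circuits of size $O(n^2)$, and a tuple $\vec\alpha$ of formulas, such
that $\phi$ costs $O(n)$ in $\LTLp$ once the four formulas $\Com(G_r,\vec\alpha)$
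have been derived. If $\phi$ is a future formula, then so are the members of
$\vec\alpha$, and the same holds in $\LTL$.
\end{lemma}
\begin{proof}
Let $\vec\xi$ list the subformulas of $\phi$, so that the component with index
$\alpha$ is $\alpha$ itself. The equations for $\bot$, $\to$ and $\nx$ in $T$
become tautologies at $(\vec\xi,\nx\vec\xi)$. The other three become instances of
valid schemes. Hence
\begin{equation}\label{eq:T}
T(\vec\xi,\nx\vec\xi)
\end{equation}
costs $O(n)$. Each $F_l(\vec\xi)$ is tautologically equivalent to a formula
$\beta_l$ of the form $\top$ or $(\alpha\U\beta)\to\beta$. Each $\Diamond\beta_l$
is an instance of a valid scheme, and we derive all of them.

Apply Lemma~\ref{lem:recurrent} to the tuple
$(\vec\xi,H_1(\vec\xi),\ldots,H_k(\vec\xi))$. We obtain a tuple
$(\vec\zeta,\vec\delta)$ and a formula $\epsilon$ that tautologically implies
$\vec\xi\leftrightarrow\vec\zeta$ (componentwise) and
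$H_l(\vec\xi)\leftrightarrow\delta_l$. At cost $O(n)$ we derive $\Diamond\epsilon$
and
\begin{equation}\label{eq:rigid}
\nx\vec\zeta\leftrightarrow\vec\zeta,\qquad\nx\vec\delta\leftrightarrow\vec\delta .
\end{equation}

Define four functions of $(a,c,d)$:
\[
G_1:=\neg\Path(a,c),\quad G_2:=J(a,c,d),\quad G_3:=\neg\Live(a),\quad
G_4:=\Reach(a).
\]
Their sizes are bounded by Lemma~\ref{lem:sizes}. Put
$\vec\alpha:=(\vec\xi,\vec\zeta,\vec\delta)$ and $\gamma_r:=G_r(\vec\alpha)$. For
each $r$, the conditions $G_r(a,c,d)$ and $T(a,a')$ imply $G_r(a',c,d)$. Therefore
\begin{equation}\label{eq:inv}
\gamma_r\to\nx\gamma_r
\end{equation}
is a tautological consequence of \eqref{eq:T}, \eqref{eq:rigid} and
$\Com(G_r,\vec\alpha)$. We continue in four steps, each of cost $O(n)$.
\begin{enumerate}
\item Since $\Path$ is reflexive, $\gamma_1\to\neg\epsilon$ is a tautology. By
\eqref{eq:inv} and item 4 of Lemma~\ref{lem:basic} we get $\neg\gamma_1$, and then
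$\neg\nx\gamma_1$ by necessitation and the axiom
$\nx\neg p\leftrightarrow\neg\nx p$. Now $\Com(G_1,\vec\alpha)$ gives
$\Path(\nx\vec\xi,\nx\vec\zeta)$. With \eqref{eq:T} and \eqref{eq:rigid} we obtain
$\Path^+(\vec\xi,\vec\zeta)$.

\item Fix $l\le k$. Taking $b=a$ in the definition of $J$ shows that
$\gamma_2\land\delta_l\to\neg\beta_l$ is a tautological consequence of
$\Path^+(\vec\xi,\vec\zeta)$. From \eqref{eq:inv}, the line
$\nx\delta_l\leftrightarrow\delta_l$, and the scheme
$\nx p\land\nx q\to\nx(p\land q)$ we get
$\gamma_2\land\delta_l\to\nx(\gamma_2\land\delta_l)$. As $\Diamond\beta_l$ has been
derived, item 4 of Lemma~\ref{lem:basic} gives $\neg(\gamma_2\land\delta_l)$. The
cost is $O(1)$ for each $l$.

\item By \eqref{eq:JH}, $\epsilon\to\gamma_2$ is a tautology. So by step 2,
$\epsilon$ implies every $\neg\delta_l$, hence every $\neg H_l(\vec\xi)$, and hence
$\Live(\vec\xi)$. That is, $\gamma_3\to\neg\epsilon$ is a tautological consequence
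of the $k$ lines obtained in step 2. Item 4 of Lemma~\ref{lem:basic} gives
$\neg\gamma_3$, and so $\Live(\vec\xi)$.

\item If $\phi$ is a future formula, then $I$ and $\Reach$ are constantly $1$, and
$\gamma_4$ is a tautology. Otherwise the valid schemes $\wprev\bot\to\wprev p$ and
$\wprev\bot\to(p\Si q\leftrightarrow q)$ give $\wprev\bot\to I(\vec\xi)$, and
hence $\wprev\bot\to\gamma_4$. From this and \eqref{eq:inv} we get $\gamma_4$ by
necessitation and the valid scheme
\[
\sofar(\wprev\bot\to p)\land\sofar(p\to\nx p)\to p .
\]
\end{enumerate}
By Lemma~\ref{lem:tableau}, $\gamma_4\land\Live(\vec\xi)\to\phi$ is a tautology,
and we conclude $\phi$. \qed
\end{proof}

\begin{theorem}[Short justifications]\label{thm:upper}
Every valid temporal formula of size $n$ has an $\LTLp$-derivation with $O(n^2)$
lines, and a justification in $\Lp$ of size $O(n^2)$ and depth $O(\log n)$.

If $\CS$ is total, there are terms $t_n$ of this size and depth such that, for
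every temporal formula $\phi$ of size at most $n$,
\[
\phi\text{ is valid}\quad\text{iff}\quad\Lp\text{ proves }[t_n]_i\phi .
\]
\end{theorem}
\begin{proof}
The bound on lines follows from Lemmas~\ref{lem:reduction} and~\ref{lem:qbf}. The
terms are supplied by Lemma~\ref{lem:toterms}. For the implication from right to
left, note that deleting all justification operators turns every axiom of $\Lp$,
and hence every theorem, into a valid formula. \qed
\end{proof}

\begin{remark}
The formulas in these derivations cannot always have polynomial length, unless
$\PSPACE=\Sigma^p_2$. A derivation of polynomial total length can be guessed and
checked with an oracle for tautologies, whereas validity is $\PSPACE$-complete
\cite{SC85}.
\end{remark}

\section{From derivations to circuits}
\label{sec:lower}

In this section we prove converses to Lemmas~\ref{lem:np} and~\ref{lem:qbf}.

\begin{theorem}[Interpolation]\label{thm:lower}
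Let $\Lambda\subseteq\{0,1\}^*$ be in $\NSPACE(n^d)$, for an integer $d\ge1$. There
are valid future formulas $\phi_n$ of size $O(n^d)$ with the following properties.
\begin{enumerate}
\item If $\phi_n$ has an $\LTLp$-derivation with $m$ lines, then
$\Lambda\cap\{0,1\}^n$ has a quantified circuit of size $O(m+n^d)$.
\item If $\phi_n$ has an $\LTLe$-derivation with $m$ lines, then
$\{0,1\}^n\setminus\Lambda$ has a nondeterministic circuit of size $O(m+n^d)$.
\end{enumerate}
\end{theorem}

The idea is to cut a word into a finite left part and an infinite right part. The
soundness of a derivation with $m$ lines depends on only $O(m)$ bits that cross
the cut.

\subsection{Cutting a word}

\begin{definition}
A \emph{report} is a function from temporal formulas to $\{0,1\}$.

Let $u=u_0\ldots u_k$ be a finite nonempty word and $\rho$ a report. Truth at the
positions $j\le k$ of $(u,\rho)$ is defined by the usual clauses for $P$, $\bot$,
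$\to$, $\wprev$ and $\Si$, and by the following two:
\begin{itemize}
\item $\nx\alpha$ holds at $j$ iff $\alpha$ holds at $j+1$;
\item $\alpha\U\beta$ holds at $j$ iff $\beta$ holds at $j$, or $\alpha$ holds at
$j$ and $\alpha\U\beta$ at $j+1$.
\end{itemize}
Here ``$\gamma$ holds at $k+1$'' means $\rho(\gamma)=1$. The report
$\last(u,\rho)$ gives each formula its value at $k$.

Let $w$ be an infinite word and $\lambda$ a report. Truth in $(w,\lambda)$ is
defined by the usual clauses for $P$, $\bot$, $\to$, $\nx$ and $\U$, and by the
following two:
\begin{itemize}
\item $\wprev\alpha$ holds at $j$ iff $\alpha$ holds at $j-1$;
\item $\alpha\Si\beta$ holds at $j$ iff $\beta$ holds at $j$, or $\alpha$ holds at
$j$ and $\alpha\Si\beta$ at $j-1$.
\end{itemize}
Here ``$\gamma$ holds at $-1$'' means $\lambda(\gamma)=1$. The report
$\first(w,\lambda)$ gives each formula its value at $0$.
\end{definition}

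A report need not respect even the Boolean connectives. For a substitution $s$ and
a report $\rho$, let $\rho^s$ be the report $\sigma\mapsto\rho(s(\sigma))$.

\begin{lemma}\label{lem:cut}
\begin{enumerate}
\item The values of $\alpha$ in $(u,\rho)$ depend on $\rho$ only through its values
on proper subformulas of $\alpha$ and, if $\alpha$ is an until formula, through
$\rho(\alpha)$. The same holds for $(w,\lambda)$ with since in place of until. The
values of future formulas in $(w,\lambda)$ do not depend on $\lambda$.

\item Let $s$ be a substitution, and let $u^s$ be the word in which $P$ holds at
$j$ iff $s(P)$ holds at $j$ in $(u,\rho)$. Then $s(\sigma)$ has the same values in
$(u,\rho)$ as $\sigma$ has in $(u^s,\rho^s)$. The same holds for $(w,\lambda)$.

\item If $\lambda=\last(u,\rho)$ and $\rho=\first(w,\lambda)$ on $\Sub(\sigma)$,
then the values of $\sigma$ in $(u,\rho)$ and in $(w,\lambda)$ are its ordinary
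values at the corresponding positions of $uw$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items 1 and 2 follow by induction on the formula, directly from the clauses. For
item 3 we use induction on the subformulas of $\sigma$. The atomic and Boolean
cases are clear. Consider $\nx\alpha$ or $\alpha\U\beta$. Its values in
$(w,\lambda)$ are the ordinary ones, because its clause there is the usual one and
looks only forward. Its values in $(u,\rho)$ use $\rho(\alpha)$ or
$\rho(\alpha\U\beta)$, respectively. By assumption this bit is the value at
position $0$ of $(w,\lambda)$, which we now know to be the ordinary one. Backward
induction along $u$ completes the case. The past operators are treated
symmetrically, beginning with $(u,\rho)$. \qed
\end{proof}

Fix a derivation $\theta_1,\ldots,\theta_m$ in $\LTLp$ or $\LTLe$. For every line
that is introduced as an instance of one of the temporal schemes, fix the scheme
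$\sigma$ and a substitution $s$ such that the line is $s(\sigma)$. Let $\Sigma_0$
consist of the formulas $s(\tau)$ for all these pairs and all
$\tau\in\Sub(\sigma)$, together with $\theta_j$, $\Diamond\neg\theta_j$ and
$\once\neg\theta_j$ for all $j$. Then $\Sigma_0$ has $O(m)$ elements. We consider
the following conditions on a pair $(\lambda,\rho)$ of reports, where
$1\le j\le m$.
\begin{description}
\item[$(L_0)$] For each fixed pair $(\sigma,s)$ there is a finite nonempty word
$u'$ with $\lambda^s=\last(u',\rho^s)$ on $\Sub(\sigma)$.
\item[$(R_0)$] For each fixed pair $(\sigma,s)$ there is an infinite word $w'$ with
$\rho^s=\first(w',\lambda^s)$ on $\Sub(\sigma)$.
\item[$(L_j)$] $\lambda(\theta_j)=1$ and $\lambda(\once\neg\theta_j)=0$.
\item[$(R_j)$] $\rho(\theta_j)=1$ and $\rho(\Diamond\neg\theta_j)=0$.
\end{description}
By item 1 of Lemma~\ref{lem:cut}, the requirement for one pair $(\sigma,s)$ in
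$(L_0)$ or $(R_0)$ is a Boolean function of the $2|\Sub(\sigma)|$ bits
$\lambda(s(\tau))$ and $\rho(s(\tau))$. As there are finitely many schemes, it has
a circuit of bounded size. So all the conditions together can be computed from the
values of $\lambda$ and $\rho$ on $\Sigma_0$ with $O(m)$ gates.

\begin{lemma}\label{lem:sound}
Let the derivation be in $\LTLp$, and let $0\le j\le m$.
\begin{enumerate}
\item Suppose that $\lambda=\last(u,\rho)$ on $\Sigma_0$ and that $(R_h)$ holds for
all $h<j$. Then $\theta_1,\ldots,\theta_j$ hold at all positions of $(u,\rho)$, and
$(L_j)$ holds.
\item Suppose that $\rho=\first(w,\lambda)$ on $\Sigma_0$ and that $(L_h)$ holds
for all $h<j$. Then $\theta_1,\ldots,\theta_j$ hold at all positions of
$(w,\lambda)$, and $(R_j)$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove item 1 by induction on $j$. For $j=0$, take $u':=u^s$ and use item 2 of
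Lemma~\ref{lem:cut}. For $j\ge1$ we distinguish how $\theta_j$ was obtained.
\begin{itemize}
\item Tautologies and modus ponens are sound, because truth at a position of
$(u,\rho)$ respects $\bot$ and $\to$.
\item Let $\theta_j=s(\sigma)$ for a fixed pair $(\sigma,s)$. On $\Sub(\sigma)$ we
have $\lambda^s=\last(u^s,\rho^s)$, and $(R_0)$ supplies $w'$ with
$\rho^s=\first(w',\lambda^s)$. The scheme $\sigma$ holds everywhere in $u^sw'$. By
items 3 and 2 of Lemma~\ref{lem:cut}, $\theta_j$ holds everywhere in $(u,\rho)$.
\item Let $\theta_j$ come by necessitation from $\theta_h$, which holds everywhere
in $(u,\rho)$. Then so do $\wprev\theta_h$ and $\sofar\theta_h$. So does
$\nx\theta_h$, since $\rho(\theta_h)=1$. Finally $\Diamond\neg\theta_h$ fails
everywhere, by backward induction from $\rho(\Diamond\neg\theta_h)=0$, and so
$\Box\theta_h$ holds everywhere.
\end{itemize}
Thus $\theta_j$ holds and $\once\neg\theta_j$ fails at the last position, which is
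$(L_j)$. Item 2 is proved in the same way, with the two sides and the two
directions of time exchanged. \qed
\end{proof}

\begin{lemma}\label{lem:soundfuture}
Let the derivation be in $\LTLe$. Then $(R_0),\ldots,(R_m)$ are conditions on
$\rho$ alone. If they hold, then every line holds at every position of $(u,\rho)$,
for every finite nonempty word $u$.
\end{lemma}
\begin{proof}
The first statement follows from item 1 of Lemma~\ref{lem:cut}. For the second we
use induction on the lines, for all $u$ simultaneously. Axioms, modus ponens and
necessitation are treated as in Lemma~\ref{lem:sound}, with
$\lambda:=\last(u,\rho)$. Suppose that $\theta_j$ is inferred from $\nx\theta_j$,
and let $u^+$ be $u$ with a letter put in front. By the induction hypothesis,
$\nx\theta_j$ holds everywhere in $(u^+,\rho)$. So $\theta_j$ holds at all its
positions after the first. The value of a future formula does not depend on
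earlier letters, and hence $\theta_j$ holds everywhere in $(u,\rho)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Nondeterministic space is closed under complement \cite{Imm88,Sze88}. So there are
nondeterministic one-tape machines $M_1$ and $M_0$ that accept $\Lambda$ and its
complement within $O(n^d)$ cells. We may assume that each machine has two possibly
equal moves in every configuration, keeps its input unchanged on a separate track,
and has an accepting state different from its initial state. We may also assume
that it clears its work track and returns its head to the first cell before
accepting.

For inputs of length $n$, code configurations by $N=O(n^d)$ bits, with a bounded
number of bits for each cell, including the state if the head is there. Order the
bits so that the input comes first. Each bit of the next configuration is then a
function of boundedly many current bits and of one bit that selects the move.

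Take atoms $\vec p=(p_1,\ldots,p_N)$ for the configurations of $M_1$, atoms
$\vec q$ for those of $M_0$, and an atom $r$ for the move. Put
\[
\mathit{step}_1:=\bigwedge_{j\le N}(\nx p_j\leftrightarrow\nu_j),
\]
where $\nu_j$ is a formula of bounded size in $\vec p$ and $r$ that computes bit
$j$ of the next configuration. Let $\mathit{init}_1$ and $\mathit{acc}_1$ be the
conjunctions of literals in $p_{n+1},\ldots,p_N$ that describe initial and
accepting configurations. Define $\mathit{step}_0$, $\mathit{init}_0$ and
$\mathit{acc}_0$ in the same way for $M_0$ and $\vec q$. Put
\begin{align*}
B&:=\mathit{acc}_1\land\bigwedge_{j\le n}(p_j\leftrightarrow q_j)\land
\mathit{init}_0\land(\mathit{step}_0\U\mathit{acc}_0),\\
D&:=\mathit{step}_1\U B,\\
\phi_n&:=\neg(\mathit{init}_1\land D).
\end{align*}
The formula $\phi_n$ has size $O(N)$. It is valid, because no input is accepted by
both machines.

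For $a\in\{0,1\}^n$ consider one more condition on $\rho$.
\begin{description}
\item[$(E_a)$] $\rho(D)=1$, and $(\rho(p_1),\ldots,\rho(p_N))$ codes the
configuration of $M_1$ that has input $a$ and satisfies $\mathit{acc}_1$.
\end{description}
It can be computed from $a$ and $\rho$ with $O(N)$ gates. We make two
observations.
\begin{description}
\item[(A)] If $a\in\Lambda$, there is a finite nonempty word $u_a$ such that
$\phi_n$ fails at position $0$ of $(u_a,\rho)$ for every $\rho$ satisfying
$(E_a)$.

Let $u_a$ list the configurations and moves of an accepting computation of $M_1$
on $a$, without the final configuration. By $(E_a)$, $\mathit{step}_1$ holds at all
positions, including the last one. Since $\rho(D)=1$, so does $D$. Finally,
$\mathit{init}_1$ holds at $0$.

\item[(B)] If $a\notin\Lambda$, there is an infinite word $w_a$ such that
$\first(w_a,\lambda)$ satisfies $(E_a)$ for every $\lambda$.

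At position $0$ give $\vec p$ the values required by $(E_a)$, and let $\vec q$ and
$r$ follow an accepting computation of $M_0$ on $a$. Then $B$, and hence $D$, holds
at $0$.
\end{description}

Now fix a derivation of $\phi_n=\theta_m$, and put
$\Sigma:=\Sigma_0\cup\{D,p_1,\ldots,p_N\}$. From here on, $\lambda$ and $\rho$ are
$0$ outside $\Sigma$. They are thus given by $O(m+N)$ bits.

\paragraph{Item 1.}
For an input $a$, two players, Left and Right, play the following game. They go
through $\Sigma$ in an order in which proper subformulas come first. For each
$\alpha\in\Sigma$, Left announces $\lambda(\alpha)$ and Right announces
$\rho(\alpha)$. Right speaks first if $\alpha$ is an until formula, and Left speaks
first otherwise. At the end the conditions
\[
(L_0),\ (R_0),\ (L_1),\ (R_1),\ \ldots,\ (L_m),\ (R_m),\ (E_a)
\]
are checked in this order. Left wins if some condition fails and the first one to
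fail is an $(R_j)$ or $(E_a)$. Otherwise Right wins. The winner of a play can be
computed with $O(m+N)$ gates. So ``Left has a winning strategy'', as a function of
$a$, has a quantified circuit of size $O(m+N)$.

Let $a\in\Lambda$. By item 1 of Lemma~\ref{lem:cut} and the order of the moves,
Left can ensure that $\lambda=\last(u_a,\rho)$ on $\Sigma$, whatever Right does. By
item 1 of Lemma~\ref{lem:sound}, no $(L_j)$ is then the first condition to fail. If
no condition failed, the same lemma would make $\phi_n$ hold at position $0$ of
$(u_a,\rho)$, contrary to (A). So Left wins.

Let $a\notin\Lambda$. In the same way Right can ensure that
$\rho=\first(w_a,\lambda)$ on $\Sigma$. By item 2 of Lemma~\ref{lem:sound}, no
$(R_j)$ is the first condition to fail, and $(E_a)$ holds by (B). So Right wins.
The quantified circuit therefore defines $\Lambda\cap\{0,1\}^n$.

\paragraph{Item 2.}
We claim that $a\notin\Lambda$ iff some $\rho$ satisfies $(R_0),\ldots,(R_m)$ and
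$(E_a)$. This gives a nondeterministic circuit of size $O(m+N)$.

If $a\notin\Lambda$, let $\rho$ give the formulas of $\Sigma$ their ordinary values
at position $0$ of $w_a$. Then $(R_0)$ holds by item 2 of Lemma~\ref{lem:cut}, the
other $(R_j)$ hold because every line is valid, and $(E_a)$ holds by (B).
Conversely, suppose that such a $\rho$ exists and that $a\in\Lambda$. By
Lemma~\ref{lem:soundfuture}, $\phi_n$ holds at position $0$ of $(u_a,\rho)$. This
contradicts (A). \qed

\section{Justifications without past operators}
\label{sec:future}

\begin{theorem}\label{thm:future}
For every choice of $\Lf$ as in Definition~\ref{def:logics}, the following are
equivalent.
\begin{enumerate}
\item Every valid future formula of size $n$ has a justification in $\Lf$ of size
$n^{O(1)}$.
\item Every valid future formula of size $n$ has an $\LTL$-derivation with
$n^{O(1)}$ lines.
\item $\PSPACE\subseteq\NPpoly$.
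\end{enumerate}
\end{theorem}
\begin{proof}
Item 2 implies item 1 by Lemma~\ref{lem:toterms}.

Assume item 1, and let $\Lambda$ be the complement of a given language in
$\PSPACE$. By Lemma~\ref{lem:fromterms}, the formulas $\phi_n$ of
Theorem~\ref{thm:lower} have $\LTLe$-derivations with polynomially many lines. By
item 2 of that theorem, the given language is in $\NPpoly$.

Assume item 3. Deciding whether a quantified circuit accepts a given input is in
$\PSPACE$, and so is deciding whether it rejects it. Take nondeterministic circuits
of polynomial size for these two problems, and hard-wire the description of the
quantified circuit. It follows that a function with a quantified circuit of size
$s$ and its negation both have nondeterministic circuits of size $s^{O(1)}$. Item 2
now follows from Lemmas~\ref{lem:reduction} and~\ref{lem:np}. \qed
\end{proof}

\begin{corollary}\label{cor:gap}
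Valid future formulas of size $n$ have justifications of size $O(n^2)$ in $\Lp$ and
of size $2^{O(n)}$ in $\Lf$. Moreover:
\begin{enumerate}
\item Unless the polynomial hierarchy collapses to its third level, there is no
polynomial bound for $\Lf$.
\item If some language in $\NSPACE(n)$ needs nondeterministic circuits of size
$2^{\Omega(n)}$, then there are valid future formulas of size $O(n)$ all of whose
justifications in $\Lf$ have size $2^{\Omega(n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first bound is Theorem~\ref{thm:upper}. The second follows from
Lemmas~\ref{lem:reduction}, \ref{lem:circuit} and~\ref{lem:toterms}, since every
function of at most $3n$ arguments has a circuit of size $2^{O(n)}$. Item 1 follows
from Theorem~\ref{thm:future} and Yap's theorem \cite{Yap83} that
$\mathsf{coNP}\subseteq\NPpoly$ collapses the polynomial hierarchy to its third
level. For item 2, apply Theorem~\ref{thm:lower} to the complement of the language,
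which is again in $\NSPACE(n)$, and use Lemma~\ref{lem:fromterms}. \qed
\end{proof}

Finally we return to the exponent in Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor:savitch}
Let $e\ge1$. If every valid future formula of size $n$ has an $\LTLp$-derivation
with $O(n^e)$ lines, then every language in $\NSPACE(n)$ has quantified circuits of
size $O(n^e)$. It can then be decided in deterministic space $O(n^e)$ with
polynomial advice.
\end{corollary}
\begin{proof}
Apply item 1 of Theorem~\ref{thm:lower} with $d=1$. A quantified circuit of size
$s$, given on a read-only advice tape, can be evaluated in space $O(s)$ by a
depth-first search through the assignments. \qed
\end{proof}

For $e<2$ this would be a non-uniform improvement of Savitch's theorem
$\NSPACE(n)\subseteq\mathsf{DSPACE}(n^2)$ \cite{Sav70}. To our knowledge none is
known.

\begin{remark}
We have considered justifications of temporal formulas only. By substitution, the
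upper bound of Theorem~\ref{thm:upper} extends to instances of valid temporal
formulas that contain justification assertions. It says nothing about theorems
whose proofs need the justification axioms. How large their justifications must be
is left open.
\end{remark}

\end{document}
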